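# Lower Bounds for Every Gaussian Kernel Treecode on Noisy High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Treecodes approximate a kernel matrix by partitioning it into low-rank blocks. They are expected to be efficient at every bandwidth when the data have low intrinsic dimension. We show that small high-dimensional noise can destroy this efficiency.

Take any $N$ points in $\mathbb R^d$, with $N$ large and $\exp((\ln N)^{2/3})\le d\le N$, and any bandwidth $h$. Let $M$ be the sum of the entries of their Gaussian kernel matrix. Perturb the points by independent isotropic Gaussian noise of root-mean-square length $h/100$. We prove that, with high probability, every approximation of the perturbed matrix by a partition into low-rank blocks satisfies
$$\text{cost}\times(1+\text{spectral error})\ \ge\ M/d^2.$$
The bound is unconditional, and the blocks may be chosen after seeing the noise.

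For $d=N^{o(1)}$ and errors at least one, the bound is tight up to $N^{o(1)}$ factors and the trivial cost $N$ in two cases: clean data of small doubling dimension, and wide bandwidths, meaning $M=N^{2-o(1)}$. In the second case the Nyström method is as good as any treecode up to such factors, and unit error costs $N^{2-o(1)}$. For appended random binary features, we obtain a nearly quadratic bound already in polylogarithmic dimension.

## 1. INTRODUCTION

Given points $x_1,\dots,x_N\in\mathbb R^d$ and a bandwidth $h$, the Gaussian kernel matrix is
$$K_{ik}=\exp\left(-\|x_i-x_k\|^2/2h^2\right).\tag{1}$$
Since $K$ is dense, large kernel machines replace it by a cheaper matrix $\tilde K$. *Nyström methods* use one low-rank factorization. *Treecodes* partition $K$ into blocks and factor each block separately.

**Motivation.** March, Xiao, Tharakan, Yu and Biros [15] asked for a scheme that scales with $N$ and $d$ and stays accurate over all bandwidths met in cross-validation. They argued for the treecode ASKIT [14], which is designed to exploit low intrinsic dimension. Their error bound contains a parameter $\gamma$ that measures how small the singular values of off-diagonal blocks are. This leaves open how much the best treecode can gain, especially on data that lie only near a low-dimensional set.

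Consider $N$ equally spaced points on a unit segment in dimension $d=\lceil\exp((\ln N)^{2/3})\rceil$, with noise of length $h/100$. The table gives the cost of spectral error one, up to factors $N^{o(1)}$.

| | $h=1$ | $h=N^{-1/2}$ | $h=N^{-1}$ |
|---|---|---|---|
| Best treecode, no noise [8] | $N$ | $N$ | $N$ |
| Best treecode, with noise (§3) | $N^2$ | $N^{3/2}$ | $N$ |
| Direct summation within distance $O(h\sqrt{\ln N})$ | $N^2$ | $N^{3/2}$ | $N$ |

With noise, no tree, pruning rule or skeleton gives a polynomial saving over direct summation of the near field.

**Contributions.** Under the assumptions on dimension and noise in §2.3, we prove the following.

- For every clean data set and bandwidth, the singular values of all submatrices of the noisy $K$ obey a lower bound that decays like $1/n$ (Theorem 1). The cost–error bound follows (Theorem 2).
- For $d=N^{o(1)}$, errors at least one and small doubling dimension, one level of low-rank blocks matches this bound up to $N^{o(1)}$ (Theorem 3).
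- A similar bound holds when as few as $\ln^4N$ random binary features are appended to the data (Theorem 4). On random binary data with $d=N^{o(1)}$, global low rank matches every treecode at every bandwidth, up to $N^{o(1)}$ factors and an additive error $N^{o(1)}$ (Theorem 5).
- At wide bandwidths and $d=N^{o(1)}$, lower bounds also hold for other error measures, for nested bases, and for overlapping formats with bounded norms (§4).

**Related work.** Nearly quadratic lower bounds for kernel computations are known under the strong exponential time hypothesis [1, 3, 20]. They apply to all algorithms, but concern specially constructed inputs. Unconditional bounds are known for the effective dimension of a whole kernel matrix [11] and for the Helmholtz kernel on a prescribed pair of domains [6]. Pestov [19] proved lower bounds for metric trees in similarity search. On the positive side, exact algebraic structure in the data lowers kernel ranks [2]. We know of no earlier nearly quadratic bound for all block partitions of a Gaussian kernel matrix.

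The closest work concerns random kernel matrices. El Karoui [5] showed that high-dimensional noise acts to leading order as a change of kernel. Ghorbani et al. [7] described kernel matrices of uniform spherical data degree by degree. These results treat the whole matrix. We must control exponentially many submatrices at once, around arbitrary clean points.

Our model is that of smoothed analysis [21]. Distances from perturbed tensors to subspaces were used in [4], and norm restrictions like those of §4 in [13]. We also borrow sample compression [12] and the perceptron argument [17].

**Limitations.** We bound the size of a matrix format, not the running time of arbitrary algorithms. The results are asymptotic and lose a factor $d^2$, so they give no numerical prediction for the data sets of [15]. We report no experiments.

**Notation.** We write $L=\ln N$ and always take $N$ sufficiently large. For a matrix $A$, $A(S,T)$ is a submatrix and $A[S,T]$ is the sum of its entries. The $n$th singular value is $\sigma_n(A)$, taken as zero beyond the size of $A$. The norms $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are spectral, Frobenius and nuclear.

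## 2. METHODOLOGY

### 2.1 Nyström Methods

Since $\operatorname{tr}K=N$, the best approximation of rank $r$ has error $\sigma_{r+1}(K)\le N/(r+1)$. The Nyström method [24] nearly attains this rate. For $1\le\eta\le N$, sampling $O(NL/\eta)$ columns uniformly gives $\|K-\tilde K\|\le\eta$ with high probability. This is Theorem 3 of [16], because every $\eta$-ridge leverage score is at most $1/\eta$.

### 2.2 Treecodes

We use a variant of Tyrtyshnikov's mosaic rank [23]. For any $N\times N$ matrix $\tilde K$, define
$$\operatorname{cost}(\tilde K)=\min_{\mathcal P}\sum_{S\times T\in\mathcal P}\bigl(1+\operatorname{rank}\tilde K(S,T)\bigr)(|S|+|T|),\tag{2}$$
where $\mathcal P$ ranges over all partitions of the entries into blocks. The index sets and the values in each block are unrestricted. Note that $\operatorname{cost}(\tilde K)\ge2N$.

This covers $\mathcal H$-matrices [10] with any admissibility rule. It also covers ASKIT. There, each node forms one block with the targets that use its skeleton, and each leaf forms one with the targets that evaluate it directly. If skeletons and leaves have at most $s$ points and the tree is balanced, (2) is at most twice the number of kernel evaluations in the evaluation phase, plus $O(NsL)$.

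**Zero blocks.** Charging for zero blocks changes the cost of a treecode by only a factor $O(L)$. Order the columns so that tree nodes are intervals. If a row meets $q$ nonzero blocks, the rest of it splits into $O((q+1)L)$ dyadic intervals. Form one zero block per dyadic interval, containing the rows that use it.

### 2.3 Noise

Fix arbitrary *clean points* $z_1,\dots,z_N$ and a bandwidth $h$, and let $B$ be their kernel matrix. We consider two ways to produce the points $x_i$ in (1).

**Gaussian noise.** Here $z_i\in\mathbb R^d$ and $x_i=z_i+g_i$, with independent $g_i\sim\mathcal N(0,\nu^2h^2I/d)$. We assume
$$\exp(L^{2/3})\le d\le N,\qquad 1/L\le\nu\le1.\tag{3}$$
The *kernel mass* is $M=\sum_{i,k}B_{ik}$.

**Irrelevant features.** Here the $z_i$ have any dimension, and $x_i=(z_i,a\xi_i)$ with $a>0$ and independent uniform $\xi_i\in\{\pm1\}^d$. We assume $L^4\le d\le N$ and put
$$\theta=\tanh(a^2/h^2),\qquad\tau=d\theta,\qquad\mu=(1+\theta)^{-d}.$$
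For small $a/h$, $\tau$ is about the squared length of the noise in units of $h$.

## 3. THEORY

Proofs that are not given here are in §6.

**Matrix blocks.** A treecode searches for large blocks with rapidly decaying singular values. Noise limits this decay in all blocks simultaneously.

**THEOREM 1.** *Assume Gaussian noise satisfying (3). With probability at least $1-1/N$, for all nonempty $S,T$ and all $n\ge1$,*
$$1+\sigma_n(K(S,T))\ \ge\ \frac{B[S,T]}{d^2\,n\,(|S|+|T|)}.\tag{4}$$

**Treecode error bound.** Our main result follows by summing over blocks.

**THEOREM 2.** *On the event of Theorem 1, every matrix $\tilde K$ satisfies*
$$\boxed{\operatorname{cost}(\tilde K)\,\bigl(1+\|K-\tilde K\|\bigr)\ \ge\ M/d^2.}\tag{5}$$

PROOF. If $\tilde K(S,T)$ has rank $\rho$, then $\sigma_{\rho+1}(K(S,T))\le\|K-\tilde K\|$. Apply (4) with $n=\rho+1$, clear the denominator, and sum over an optimal partition. □

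**Tightness.** A set has *doubling dimension* at most $k$ if each of its balls is covered by $2^k$ balls of half the radius.

**THEOREM 3.** *Suppose the clean points have doubling dimension at most $k$, and $\|x_i-z_i\|\le2h$ for all $i$. For every $\eta\ge1$, some $\tilde K$ has $\|K-\tilde K\|\le\eta$ and*
$$\operatorname{cost}(\tilde K)\le L^{O(k+1)}(N+M/\eta).$$

Gaussian noise satisfying (3) meets the distance condition with high probability. So for $d=N^{o(1)}$ and $k=o(L/\ln L)$, the optimal cost of error $\eta\ge1$ is
$$N^{\pm o(1)}(N+M/\eta).$$
If $d=N^{o(1)}$ and $M=N^{2-o(1)}$, uniform Nyström sampling attains this value for any clean points. This case includes every bandwidth comparable to the median pairwise distance or larger.

**Lower dimensions.** When the noise has its own coordinates, polylogarithmically many suffice.

**THEOREM 4.** *Append $L^4\le d\le N$ irrelevant features. Let $\bar M=\mathbb E\sum_{i,k}K_{ik}$ and $\alpha=4\max\{0,\ln(L/\tau)\}/\ln d$. With probability at least $1-1/N$, every $\tilde K$ satisfies*
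$$\operatorname{cost}(\tilde K)\,\bigl(1+\|K-\tilde K\|\bigr)\ \ge\ \bar M/(d^2N^\alpha).$$

For example, take $d=\lceil L^4\rceil$, $\tau=L/\ln L$, and clean points of diameter at most $h$. Then $\alpha=o(1)$ and $\bar M=N^{2-o(1)}$, so unit error costs $N^{2-o(1)}$.

**Tradeoff between Nyström and treecodes.** The analysis in [15] measures both methods against the singular values of $K$. On random binary data, we can make this comparison for all treecodes and bandwidths at once.

**THEOREM 5.** *Let the $x_i$ be independent and uniform in $\{\pm1\}^d$, with $L^4\le d\le N^{o(1)}$. With probability at least $1-1/N$, for all $h>0$ and all $\tilde K$ of cost at most $Ns$,*
$$\sigma_{r+1}(K)\le N^{o(1)}\bigl(1+\|K-\tilde K\|\bigr),\qquad r=\lfloor2d^2s\rfloor.$$

The additive term is necessary, because $K\to I$ as $h\to0$.

## 4. OTHER ERRORS AND FORMATS

Throughout this section, assume Gaussian noise satisfying (3), $d=N^{o(1)}$, and a wide bandwidth, $M=N^{2-o(1)}$.

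**Other errors.** The experiments in [15] use Gaussian weight vectors, for which the mean squared error is $\|K-\tilde K\|_F^2$. Ridge regression calls for a relative approximation of $K+\lambda I$.

**COROLLARY 6.** *The following hold on the event of Theorem 1.*

*(a) If $\|K-\tilde K\|_F\le\epsilon\|K\|_F$, then $\operatorname{cost}(\tilde K)\ge N^{1-o(1)}\min\{N,\epsilon^{-2}\}$.*

*(b) Let $A=K+\lambda I$ with $\lambda\ge0$. If $(1-\epsilon)A\preceq\tilde K+\lambda I\preceq(1+\epsilon)A$ and $\epsilon(1+\lambda)\le M/(12d^2N^2)$, then $\operatorname{cost}(\tilde K)\ge M/(8d^2)$.*

PROOF. Let $E=K-\tilde K$ and $C=\operatorname{cost}(\tilde K)$. On a block of rank at most $\rho$, Weyl's inequality gives $\sigma_{2\rho+1}(K(S,T))\le\sigma_{\rho+1}(E(S,T))$. By (4),
$$B[S,T]\le2d^2(\rho+1)(|S|+|T|)\bigl(1+\sigma_{\rho+1}(E(S,T))\bigr).$$

For (a), bound the singular value by $\|E(S,T)\|_F/\sqrt{\rho+1}$. Summing with Cauchy–Schwarz gives $M\le2d^2(C+\|E\|_F\sqrt{2NC})$. Now use $\|E\|_F\le\epsilon N$.

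For (b), cut each block into pieces of aspect ratio at most two. This at most doubles the cost. Write $E=A^{1/2}\Delta A^{1/2}$ with $\|\Delta\|\le\epsilon$. Each piece then satisfies
$$(\rho+1)\sigma_{\rho+1}(E(S,T))\le\|E(S,T)\|_*\le\epsilon(1+\lambda)\sqrt{|S||T|}.$$
Summing gives $M\le2d^2(2C+3\epsilon(1+\lambda)N^2)$. □

Part (a) is the Monte Carlo rate, in place of the exponential convergence on clean low-dimensional data.

**Nested bases.** Fast multipole formats can be smaller than (2). Suppose all blocks are products of nodes in a tree with $N^{o(1)}$ levels, and each node $S$ has a basis $U_S$ with $k_S\ge1$ columns. A block is stored either densely, at price $|S||T|$, or as $U_SXU_T^\top$, at price $k_Sk_T$. Let $C$ be the total price.

Given $R\ge1$, call $S$ *thin* if $k_S<|S|/R$. Merge the factored blocks that share a thin row node. Among the remaining ones, merge those that share a thin column node. A merged block at node $S$ costs at most $4N|S|/R$, and every other block costs at most $4R^2$ times its price. Hence
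$$\operatorname{cost}(\tilde K)\le4R^2C+N^{2+o(1)}/R.$$
With a suitable $R=N^{o(1)}$, Theorem 2 shows that unit error requires $C\ge N^{2-o(1)}$.

**Overlapping blocks.** Sums over many trees and sparse corrections to a low-rank matrix need not have small cost (2). We treat them under norm restrictions.

**THEOREM 7.** *Fix $0<\beta<1/6$. With probability at least $1-1/N$, the following holds for all $1\le s\le N^{1-6\beta}$. Let $\tilde K=Z+UV^\top+X$, where $\operatorname{rank}Z\le s$, the matrices $U,V,X$ have at most $Ns$ nonzero entries in total, and*
$$\|U\|_F\|V\|_F\le N^{1+\beta},\qquad\|X\|_F^2\le N^{2+\beta}/s.$$
*Then $w^\top(K-\tilde K)w\ge N^{1-3\beta}/s$ for some unit vector $w$.*

The condition on $X$ holds if $X$ keeps any subset of the entries of the residual of the best rank-$s$ approximation. The theorem also covers preconditioners. If
$$K+I\preceq UU^\top\preceq\tfrac12N^\beta(K+I),$$
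then $\|U\|_F^2\le N^{1+\beta}$, so $U$ has more than $N^{2-6\beta}$ nonzero entries.

## 5. CONCLUSOn low-dimensional data with the high-dimensional noise studied here, the kernel mass determines the optimal cost of a treecode, up to $N^{o(1)}$ and for errors at least one. Treecodes benefit from narrow bandwidths because the mass is then small, which agrees with the advantage observed in [15]. Within the near field they achieve only the rate that the trace already guarantees.

Two questions remain. We do not know whether Theorem 1 extends to dimensions close to those of Theorem 4. Removing the norm restrictions from Theorem 7 is a matrix rigidity problem, which our method does not solve.

## 6. APPENDIX

We first establish two facts about polynomials on the cube. We then show that a single row of $K$ is very unlikely to lie near a given subspace. The failure probability is small enough for a union bound over all blocks. We work with random signs and reduce Gaussian noise to them at the end.

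### 6.1 Polynomials on the cube

Assume $L^4\le d\le N$. Put $\Lambda=180L$, $D_m=\binom dm$ and $j^*=\lfloor4L/\ln d\rfloor\le L$. Then
$$D_{j^*}\ge(d/j^*)^{j^*}\ge N^{9/4},\qquad \frac d{2L}\le\frac{D_j}{D_{j-1}}\le d\quad(1\le j\le j^*).\tag{6}$$
Let $\chi_m(y)\in\mathbb R^{D_m}$ list the multilinear monomials of degree $m$ in $y\in\mathbb R^d$. We have $\|\chi_m(y)\|\le\|y\|^m$, and $\|\chi_m(\xi)\|^2=D_m$ for $\xi\in\{\pm1\}^d$.

Bonami's inequality [18, Theorem 9.21] states that $\|f\|_p\le(p-1)^{m/2}\|f\|_2$ for $p\ge2$ and polynomials $f$ of degree at most $m$ on the uniform cube. Take $p=6L$, and $f=\langle v,\chi_m\rangle$ with $\|v\|=1$ and $m\ge1$. Put $\lambda_m=e(6L)^{m/2}$, so that $4\lambda_m^2\le\Lambda^m$. The inequalities of Markov and Hölder give
$$\Pr(|f|\ge\lambda_m)\le N^{-6},\qquad\|\mathbb E[\chi_m\mid\mathcal E]\|^2\le\Lambda^m\quad\text{if }\Pr(\mathcal E)\ge N^{-6}.\tag{7}$$

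**LEMMA 8.** *Let $\xi_1,\dots,\xi_N$ be independent and uniform. With probability at least $1-2N^{-8}$, for all $1\le m\le d$ and $w\in[0,1]^N$,*
$$\Bigl\|\sum_kw_k\chi_m(\xi_k)\chi_m(\xi_k)^\top\Bigr\|\le\Lambda^m\|w\|_1+\Lambda D_m.\tag{8}$$

PROOF. Write $f_k=\chi_m(\xi_k)$. Fix a sequence of $n\ge1$ indices, and let $u$ be the sum of their vectors. By (7), the probability that more than $n$ other indices satisfy $\langle u,f_k\rangle>\lambda_m\|u\|$ is at most $N^{-5(n+1)}$. Summing over the $N^n$ sequences and over $n,m$ gives at most $2N^{-8}$. Assume none of these events occurs.

Take a unit vector $v$ and $\lambda\ge2\lambda_m$, and suppose $P=\{k:\langle v,f_k\rangle\ge\lambda\}$ is nonempty. Start with $u=0$. While some $k\in P$ has $\langle u,f_k\rangle\le\lambda\|u\|/2$, add $f_k$ to $u$.

Each step replaces $\|u\|^2$ by at most $(\|u\|+\lambda/2)^2+D_m$. By induction, after $n$ steps
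$$n\lambda\le\langle v,u\rangle\le\|u\|\le n\lambda/2+\sqrt{nD_m}.$$
So the process stops with $1\le n\le4D_m/\lambda^2$. At that point every $k\in P$ has $\langle u,f_k\rangle>\lambda_m\|u\|$, and hence $|P|\le2n\le8D_m/\lambda^2$.

Applying this to $\pm v$ shows that the $t$th largest value of $\langle v,f_k\rangle^2$ is at most $4\lambda_m^2+16D_m/t$. Summing with weights $w$ proves (8). □

**LEMMA 9.** *Let $\pi$ be a distribution on the cube with $\|\mathbb E_\pi\chi_m\|^2\le\Lambda^m+qD_m$ for all $m\ge1$, where $q\ge0$. Fix $j\le j^*$ and put $G_m=\mathbb E_\pi\chi_m\chi_j^\top$. Then, for $r\ge1$,*
$$\|G_j-I\|_F^2\le D_j\bigl(16\Lambda^2L/d+qD_j\bigr),\qquad\|G_{j+r}\|_F^2\le D_j\bigl(2(2\Lambda)^r+qD_{j+r}\bigr).$$

PROOF. For $r\ge0$, an entry of $G_{j+r}$ is indexed by sets $A',A$ of sizes $j+r,j$. It is the mean of the monomial on $C=A\triangle A'$. If $|A\setminus A'|=u$, then $|C|=m=r+2u$. By (6), each set $C$ of this size arises from
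$$\binom mu\binom{d-m}{j-u}\le2^m(2L/d)^uD_j$$
pairs.

The terms $\Lambda^m$ therefore contribute at most $D_j(2\Lambda)^r\sum_u(8\Lambda^2L/d)^u$. The ratio of this series is at most $1/2$. For $G_j-I$, the term $u=0$ is absent. The terms $qD_m$ contribute at most $q$ times the total number of pairs, which is $D_jD_{j+r}$. □

### 6.2 One row

Scale so that $h=1$. We treat two models together. Each has a symmetric random matrix $K^\circ$ and a symmetric deterministic matrix $b\ge0$ with zero diagonal. For $i\ne k$,
$$K^\circ_{ik}=w_{ik}\prod_{l=1}^d(1+\xi_{il}y_{ik,l})=w_{ik}\sum_m\langle\chi_m(y_{ik}),\chi_m(\xi_i)\rangle,\tag{9}$$
where $w_{ik}\in[b_{ik},1]$ and $y_{ik}\in\mathbb R^d$ depend on the noise only through $\xi_k$.

**Model F (features).** Take irrelevant features with $\tau\le4L$. Then (9) holds with $K^\circ=K$, $w_{ik}=b_{ik}=\mu B_{ik}$ and $y_{ik}=\theta\xi_k$. Put $c_j=\theta^jD_j$.

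**Model A (added signs).** Take $x_i=z_i+a\xi_i$, with $d$ as in (3) and $\tau:=a^2d\in[L^{-4},1]$. Call a pair *near* if $\|z_i-z_k\|\le3\sqrt L$. Obtain $K^\circ$ from $K$ by setting all other entries to zero, and take $w,b,y$ to be zero for those pairs. Then $\|K-K^\circ\|\le N^{-3}$.

For near pairs, use $e^{\xi t}=(1+\xi\tanh t)\cosh t$ for $\xi=\pm1$. This gives (9) with
$$w_{ik}=\mathbb E_{\xi_i}K_{ik},\qquad y_{ik}=\tanh\bigl(a(x_k-z_i)\bigr),\qquad b_{ik}=e^{-3\sqrt L-1}B_{ik},$$
where $\tanh$ acts coordinatewise. Here $\|y_{ik}\|\le\zeta:=4\sqrt{\tau L/d}$. Put $c_j=\tau^j/j!$. In this model $j^*\le4L^{1/3}$, so
$$L^{O(j^*)}e^{O(\sqrt L)}=d^{o(1)},\qquad c_j\ge d^{-o(1)}\quad(j\le j^*).\tag{10}$$

Call an index set $T$ *typical* if (8) holds for all weights supported on $T$, and
$$|\langle\xi_k,z_k-z_i\rangle|\le4\sqrt L\,\|z_k-z_i\|\quad\text{for all }k\in T\text{ and all }i.$$
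The second condition is imposed only in Model A. Typicality depends only on $(\xi_k)_{k\in T}$. By Lemma 8 and Hoeffding's inequality, all sets are typical except with probability $3N^{-6}$.

**LEMMA 10.** *In either model, let $0\le j\le j^*$, $D=D_j$, $i\notin T$ and $b[\{i\},T]\ge d^{1/3}D$. Fix $(\xi_k)_{k\in T}$ so that $T$ is typical, and fix a subspace $\mathcal U\subset\mathbb R^D$ of dimension at most $D/\sqrt d$. Put $v_i=\sum_{k\in T}K^\circ_{ik}\chi_j(\xi_k)$. Then*
$$\Pr_{\xi_i}\left(\operatorname{dist}(v_i,\mathcal U)<\frac{b[\{i\},T]\,c_j}{2\sqrt D}\right)<N^{-6}.\tag{11}$$

PROOF. Let $W=\sum_{k\in T}w_{ik}\ge b[\{i\},T]$ and $\pi_k=w_{ik}/W$. By (9),
$$\frac{v_i}W=\sum_mH_m\chi_m(\xi_i),\qquad H_m=\sum_{k\in T}\pi_k\chi_j(\xi_k)\chi_m(y_{ik})^\top.$$
Let $\Pi$ be the orthogonal projection whose kernel is spanned by $\mathcal U$ and the columns of $H_0,\dots,H_{j-1}$. By (6), this kernel has dimension at most $2D/\sqrt d$.

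Suppose the event $\mathcal E$ in (11) has probability at least $N^{-6}$. Put $G_m=\mathbb E[\chi_m\chi_j^\top\mid\mathcal E]$. By (7), Lemma 9 applies to these matrices with $q=0$. On $\mathcal E$ we have $\langle\Pi v_i/W,\chi_j(\xi_i)\rangle<c_j/2$. Taking the conditional expectation gives
$$\sum_{m\ge j}\operatorname{tr}(\Pi H_mG_m)<c_j/2.\tag{12}$$
We reach a contradiction by showing that the left side is $(1+o(1))c_j$.

*Model F.* By (8) and Cauchy–Schwarz, the distribution with mass $\pi_k$ at $\xi_k$ satisfies Lemma 9 with $q=\Lambda/W$. Here $qD\le\Lambda d^{-1/3}=o(1)$. Call its moment matrices $G'_m$, so that $H_m=\theta^mG_m'^\top$.

Both $G_j$ and $G'_j$ are within $o(\sqrt D)$ of $I$ in Frobenius norm. The term $m=j$ in (12) is therefore $(1+o(1))\theta^jD$. Since $D_{j+r}\le d^rD$, we also have $\|G'_{j+r}\|_F^2\le3d^rD$. The remaining terms total at most
$$\sqrt6\,\theta^jD\sum_{r\ge1}(2\Lambda d\theta^2)^{r/2}=o(c_j),$$
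because $\Lambda d\theta^2=O(L^3/d)$.

*Model A.* We first compute $\operatorname{tr}H_j$. Fix $k$ with $\pi_k>0$. The number $e_j=\langle\chi_j(\xi_k),\chi_j(y_{ik})\rangle$ is the $j$th elementary symmetric function of the numbers $\xi_{kl}y_{ik,l}$. Their power sums satisfy $|p_r|\le\zeta^r$ for $r\ge2$. By typicality,
$$p_1=\tau+a\langle\xi_k,z_k-z_i\rangle+O(\zeta^3)=\tau+O(\sqrt L\,\zeta).$$
Now $j!\,e_j$ is the signed sum, over permutations of $j$ elements, of the product of $p_{|C|}$ over their cycles $C$. At most $j^r$ permutations move exactly $r$ elements. Hence
$$|j!\,e_j-p_1^j|\le p_1^j\sum_{r\ge2}(j\zeta/p_1)^r.$$
Since $L^{3/2}\zeta/\tau=o(1)$, we obtain $\operatorname{tr}H_j=(1+o(1))c_j$.

By (8), $\|\sum_k\pi_k\chi_j(\xi_k)\chi_j(\xi_k)^\top\|\le2\Lambda^j$. It follows that $\|H_m\|_F\le\sqrt{2\Lambda^j}\,\zeta^m$. The left side of (12) differs from $\operatorname{tr}H_j$ by at most
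$$\|H_j\|_F\bigl(\|I-\Pi\|_F+\|G_j-I\|_F\bigr)+\sum_{m>j}\|H_m\|_F\|G_m\|_F=O(d^{-1/4})\sqrt D\,(\Lambda\zeta^2)^{j/2}.$$
As $D\le d^j$, this is $O(d^{-1/4})(16\Lambda L)^{j/2}$, which is $o(c_j)$ by (10). □

### 6.3 All blocks

The best subspace for a block depends on all its rows. We remove this dependence with a theorem of Guruswami and Sinop [9]. For $r\ge\rho$, any matrix has at most $r$ rows whose span approximates it with squared Frobenius error at most $(r+1)/(r+1-\rho)$ times the optimum for rank $\rho$. We use $r=2\rho$, for which the factor is at most two.

**LEMMA 11.** *In either model, the following holds with probability at least $1-N^{-5}$. Let $j\le j^*$ and $D=D_j$, and let $S_0,T_0$ satisfy*
$$\delta:=\frac{b[S_0,T_0]}{4(|S_0|+|T_0|)}\ge d^{1/3}D.$$
*Then there are disjoint $S,T$ with $|S|\ge|T|\ge\delta$, such that $S\times T$ or $T\times S$ lies in $S_0\times T_0$, and*
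$$\|K^\circ(S,T)\Phi_T-Y\|_F^2\ge\frac{|S|\delta^2c_j^2}{32D}\quad\text{whenever }\operatorname{rank}Y\le\frac D{2\sqrt d}.\tag{13}$$
*Here $\Phi_T$ has rows $\chi_j(\xi_k)^\top$ for $k\in T$.*

PROOF. First fix $j$ and disjoint $S,T$ with $t=|S|\ge|T|$, such that $b[\{i\},T]\ge d^{1/3}D$ for all $i\in S$. Since $b\le1$, this forces $t\ge d^{1/3}D$. Fix also $R\subset S$ with $|R|\le D/\sqrt d\le t/4$.

Condition on the noise in $T\cup R$. This determines $\mathcal U=\operatorname{span}\{v_i:i\in R\}$. Call $i\in S\setminus R$ *short* if the event in (11) occurs. These events are conditionally independent. So the probability that $T$ is typical and at least $t/2$ rows are short is at most $2^tN^{-3t}$.

For given $t$, there are at most $(L+1)2^tN^{2t}$ choices of $j,S,T,R$. The total failure probability is thus at most
$$3N^{-6}+(L+1)\sum_{t\ge d^{1/3}}(4/N)^t\le N^{-5}.$$
Assume that all sets are typical and no choice has $t/2$ short rows.

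Now take $S_0,T_0$ as in the statement. A random two-coloring shows that they have disjoint subsets carrying at least a quarter of $b[S_0,T_0]$. From this block, repeatedly delete a row or column whose current sum is below $\delta$. The total mass deleted is less than $\delta(|S_0|+|T_0|)$, so a nonempty block remains. All its row and column sums are at least $\delta$. Transpose it if necessary to obtain $S\times T$ with $|S|\ge|T|\ge\delta$.

The rows of $K^\circ(S,T)\Phi_T$ are the vectors $v_i$. Choose $R$ by the Guruswami–Sinop theorem with $\rho=\lfloor D/(2\sqrt d)\rfloor$. At least $|S|/4$ rows lie outside $R$ and are not short. Each has squared distance at least $\delta^2c_j^2/(4D)$ from $\mathcal U$. Summing and dividing by two gives (13). □

For $1\le n\le N$, let $j(n)$ be the least $j$ with $D_j\ge2\sqrt d\,(n-1)$. By (6), $j(n)\le j^*$ and $D_{j(n)}\le2d^{3/2}n$.

Apply Lemma 11 with $j=j(n)$. Take $Y$ to be the best rank-$(n-1)$ approximation of $K^\circ(S,T)$, multiplied by $\Phi_T$. Since $\|\Phi_T\|_F^2=|T|D$, (13) gives $\sigma_n(K^\circ(S_0,T_0))\ge\delta c_j/(6D)$. If the lemma does not apply, then $\delta<d^{1/3}D$. Combining the two cases, every block satisfies
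$$b[S,T]\le8d^{11/6}\,n(|S|+|T|)\left(1+\frac{\sigma_n(K^\circ(S,T))}{c_{j(n)}}\right).\tag{14}$$

### 6.4 Gaussian noise

**LEMMA 12.** *Let $t=1/(32\sqrt L)$. There is a random variable $Y$ such that, for an independent uniform sign $\xi$, the law of $Y+t\xi$ is within total variation $O(N^{-8})$ of the standard normal law.*

PROOF. Let $\varphi$ be the normal density and $Af(x)=(f(x+t)+f(x-t))/2$. Put $m=\lfloor8L\rfloor$ and $\psi=\sum_{n=0}^{m-1}(I-A)^n\varphi$, so that $A\psi=\varphi-(I-A)^m\varphi$.

The mean value theorem for finite differences gives $(I-A)^n\varphi(x)=(-t^2/2)^n\varphi^{(2n)}(u)$ for some $|u-x|\le nt$. The Hermite polynomials have the representation $\mathbb E(u+\mathrm ig)^n$ with $g$ standard normal. This gives $|\varphi^{(2n)}(u)|\le(|u|+\sqrt{2n})^{2n}\varphi(u)$.

For $|x|\le4\sqrt L$ and $n\le m$, we have $t(|u|+\sqrt{2n})<0.26$ and $\varphi(u)\le e^{n/8}\varphi(x)$. Therefore $|(I-A)^n\varphi(x)|\le20^{-n}\varphi(x)$, and $0\le\psi\le2\varphi$ on this interval.

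Let $\psi_0$ equal $\psi$ on the interval and zero elsewhere. Then $|A\psi_0-\varphi|\le20^{-m}\varphi$ for $|x|\le4\sqrt L-t$. Outside that range, both $A\psi_0$ and $\varphi$ have mass $O(N^{-8})$. Normalize $\psi_0$ to obtain the density of $Y$. □

PROOF OF THEOREM 1. Apply Lemma 12 to all $Nd\le N^2$ noise coordinates. Except with probability $O(N^{-6})$, we can write $x_i=z'_i+a\xi_i$, where $a=\nu t/\sqrt d$ and the signs are independent of the points $z'_i$. Conditional on these points we are in Model A, since $\tau=\nu^2/(1024L)\in[L^{-4},1]$.

Except with probability $Ne^{-d/2}$, all $\|g_i\|\le2$, and so $\|z'_i-z_i\|\le3$. A pair $i\ne k$ with $\|z_i-z_k\|\le2\sqrt L$ is then near for the points $z'$, and has $b_{ik}\ge e^{-O(\sqrt L)}B_{ik}$. Every other pair $i\ne k$ has $B_{ik}\le N^{-2}$. Hence
$$B[S,T]\le d^{o(1)}b[S,T]+|S|+1.\tag{15}$$
Combine (10), (14), (15) and $\|K-K^\circ\|\le1$. This proves (4) for $n\le N$. For $n>N$ it is trivial. □

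### 6.5 The remaining theorems

PROOF OF THEOREM 3. Choose a maximal set of clean points at mutual distances greater than $h$. Assign each clean point to a nearest one of these centers. Entries of $B$ within a cell are at least $e^{-2}$, so $\sum_S|S|^2\le e^2M$, where $S$ ranges over cells.

Call two cells adjacent if their centers are within $(2\sqrt L+8)h$. Each cell is adjacent to at most $Q=L^{O(k)}$ cells. Set all entries between nonadjacent cells to zero. They are at most $N^{-2}$, so this causes error at most $1/N$.

Since $K$ is a Gram matrix of unit vectors, $\|K(S,T)\|_*\le\sqrt{|S||T|}$. Truncate each adjacent block to rank $\lfloor2Q\sqrt{|S||T|}/\eta\rfloor$. Each then has error at most $\eta/(2Q)$, and together they have error at most $\eta/2$. Their total cost is at most $2QN+4Q^2\sum_S|S|^2/\eta$. By §2.2, the zero blocks add $O(QNL)$. □

PROOF OF THEOREM 4. If $\tau>4L$, then $\mu\le2^{-\tau}\le N^{-2}$. Thus $\bar M\le N+1$ and the claim is trivial.

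Otherwise we are in Model F. For $j\le j^*$, the bound $D_j\ge(d/L)^j$ gives $c_j\ge\min\{1,\tau/L\}^{j^*}\ge N^{-\alpha}$. Sum (14) over an optimal partition as in Theorem 2, and use $\sum_{i,k}b_{ik}=\bar M-N$. □

PROOF OF THEOREM 5. We have irrelevant features with all clean points equal. First fix $h$. The expansion (9) now holds on the diagonal too, with $w_{ii}=\mu$ and $y_{ii}=\theta\xi_i$. The terms of degree at least $J$ form the Gram matrix of independent vectors of norm at most one, in dimension at most $2^d$. Their second moment matrices have norm $\mu\theta^J$.

The matrix Chernoff bound [22] applies to a sum of independent positive semidefinite matrices of norm at most one. If the mean of the sum has norm $m$, then its norm exceeds $t\ge em$ with probability at most the dimension times $(em/t)^t$. Except with probability $(d+1)2^{-2d}$, we therefore have, for all $0\le J\le d$,
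$$\sigma_{r_J+1}(K)\le6N\mu\theta^J+3d,\qquad r_J=\sum_{m<J}D_m.\tag{16}$$
If $\tau>4L$, the case $J=0$ proves the claim. The claim is also trivial if $2d^2s\ge N$.

Otherwise, let $J\le j^*$ be least with $D_J\ge d^2s$. Then $r_J\le2D_{J-1}<2d^2s$. Put $\eta=\|K-\tilde K\|$ and $\Delta=\mu(N-1)$. By log-concavity of binomial coefficients, $\kappa:=\min_{j\le J}c_j=\min\{1,c_J\}$.

Apply (14) to the blocks of rank at most $D_J/(2\sqrt d)$. On the other blocks use $b[S,T]\le\Delta|S|$. Summing gives
$$N\Delta\le Ns\left(8d^{11/6}(1+\eta/\kappa)+2\sqrt d\,\Delta/D_J\right).$$
The last term contributes at most $N\Delta/2$. Hence $\Delta\le D_J(1+\eta)/\kappa$, that is,
$$\Delta\theta^J\le\max\{1,c_J\}(1+\eta).$$
Moreover $c_J\le(4eL/J)^J\le(e\ln d)^{4L/\ln d}=N^{o(1)}$. Now (16) proves the claim for this $h$.

Finally, $K$ is $2dN$-Lipschitz in $\theta\in(0,1)$ in spectral norm. A union bound over a grid of spacing $1/(2dN)$ extends the claim to all bandwidths. □

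PROOF OF THEOREM 7. Work on the event used for Theorem 1, which includes (8) and Lemma 11. Move into $Z$ each term $uv^\top$ of $UV^\top$ whose two vectors have more than $N^{1-2\beta}$ nonzero entries in total. Now $\operatorname{rank}Z\le\rho:=\lceil2sN^{2\beta}\rceil$. Let $j$ be least with $D=D_j\ge4\rho\sqrt d$. Then $D=sN^{2\beta+o(1)}\le N^{1-3\beta}$.

Apply Lemma 11 to the whole matrix. By (15), $\delta=N^{1-o(1)}$. Extend $\Phi_T$ by zero rows to an $N\times D$ matrix $\Phi$. By (13) and $\|K-K^\circ\|\le N^{-3}$, the squared Frobenius distance from $K\Phi$ to matrices of rank at most $2\rho$ is at least $N^{3-o(1)}/D$.

Let $\Pi$ project orthogonally onto the kernel of $Z\Phi$, and put $W=\Phi\Pi\Phi^\top$. Then $W\succeq0$, $\operatorname{tr}W\le ND$ and $\langle Z,W\rangle=0$.

Let $K_1$ be $K$ with its top $\rho$ eigenvalues removed. Since $\|K_1\|\le N/\rho$, we have $K\succeq(\rho/N)K_1^2$. Also, $K\Phi-K_1\Phi\Pi$ has rank at most $2\rho$. Therefore
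$$\langle K,W\rangle\ge(\rho/N)\|K_1\Phi\Pi\|_F^2\ge N^{2-o(1)}.$$

By (8) and (10), each remaining term of $UV^\top$ has $|u^\top Wv|\le N^{1-2\beta+o(1)}\|u\|\|v\|$. These terms total at most $N^{2-\beta+o(1)}$.

If row $i$ of $X$ has support $\Omega_i$, then (8) gives $\sum_{k\in\Omega_i}W_{ik}^2\le D(\Lambda^j|\Omega_i|+\Lambda D)$. The sum over $i$ is at most $N^{1+o(1)}D^2$. Hence
$$|\langle X,W\rangle|\le\|X\|_F\,N^{1/2+o(1)}D\le N^{2-\beta/2+o(1)}.$$

It follows that $\langle K-\tilde K,W\rangle\ge N^{2-o(1)}$. Some unit eigenvector $w$ of $W$ therefore satisfies $w^\top(K-\tilde K)w\ge N^{1-o(1)}/D\ge N^{1-3\beta}/s$. □

## 7. REFERENCES

[1] J. Alman, T. Chu, A. Schild, and Z. Song, *Algorithms and hardness for linear algebra on geometric graphs*, FOCS, 2020.

[2] J. M. Altschuler and P. A. Parrilo, *Kernel approximation on algebraic varieties*, arXiv:2106.02755, 2021.

[3] A. Backurs, P. Indyk, and L. Schmidt, *On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks*, NIPS, 2017.

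[4] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, *Smoothed analysis of tensor decompositions*, STOC, 2014.

[5] N. El Karoui, *On information plus noise kernel random matrices*, Annals of Statistics, 38 (2010).

[6] B. Engquist and H. Zhao, *Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit*, Communications on Pure and Applied Mathematics, 71 (2018).

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, *Linearized two-layers neural networks in high dimension*, Annals of Statistics, 49 (2021).

[8] L. Greengard and J. Strain, *The fast Gauss transform*, SIAM Journal on Scientific and Statistical Computing, 12 (1991).

[9] V. Guruswami and A. K. Sinop, *Optimal column-based low-rank matrix reconstruction*, SODA, 2012.

[10] W. Hackbusch, *A sparse matrix arithmetic based on H-matrices. Part I*, Computing, 62 (1999).

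[11] D. Janz, A. Akhavan, and A. B. Tsybakov, *Maximum effective dimension and information gain*, arXiv:2608.24450, 2026.

[12] N. Littlestone and M. Warmuth, *Relating data compression and learnability*, technical report, UC Santa Cruz, 1986.

[13] S. V. Lokam, *Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity*, Journal of Computer and System Sciences, 63 (2001).

[14] W. B. March, B. Xiao, and G. Biros, *ASKIT: Approximate skeletonization kernel-independent treecode in high dimensions*, SIAM Journal on Scientific Computing, 37 (2015).

[15] W. B. March, B. Xiao, S. Tharakan, C. D. Yu, and G. Biros, *Robust treecode approximation for kernel machines*, KDD, 2015.

[16] C. Musco and C. Musco, *Recursive sampling for the Nyström method*, NIPS, 2017.

[17] A. B. J. Novikoff, *On convergence proofs on perceptrons*, Symposium on the Mathematical Theory of Automata, 1962.

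[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] V. Pestov, *Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions*, Algorithmica, 66 (2013).

[20] R. Shah, S. Silwal, and H. Xu, *Even faster kernel matrix linear algebra via density estimation*, arXiv:2510.02540, 2025.

[21] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms*, Journal of the ACM, 51 (2004).

[22] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics, 12 (2012).

[23] E. Tyrtyshnikov, *Mosaic-skeleton approximations*, Calcolo, 33 (1996).

[24] C. Williams and M. Seeger, *Using the Nyström method to speed up kernel machines*, NIPS, 2001.
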